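\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\dyck}{\textsc{Dyck}}
\newcommand{\Expr}{\textsc{Expr}}
\newcommand{\lb}[1]{{\langle_{#1}}\,}
\newcommand{\mb}[1]{{\bullet_{#1}}\,}
\newcommand{\rb}[1]{{\rangle_{#1}}\,}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\rI}{\mathrm I}
\newcommand{\bI}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sW}{\mathsf W}
\newcommand{\cE}{\mathcal E}
\newcommand{\m}{\bar{1}}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dtr}{dtr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Exponential Quantum Streaming Advantage\\ for a Parenthesis Language}
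\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a fixed deterministic context-free language of fully parenthesized expressions that a one-pass quantum streaming algorithm recognizes with bounded error using $O(\log^2 n)$ qubits. Every bounded-error classical algorithm that makes $T$ passes in the same direction needs $n^{\Omega(1)}/T$ bits. Jain and Nayak asked whether such a saving is possible for \dyck(2), and Nayak and Touchette ruled it out for that language with few passes. Our language is built for the purpose from a finite piece of the multiplication table of an infinite group. We show that a small-space classical algorithm for any language of this form yields a small approximate action of the table by Markov kernels. We then use the Kochen--Specker theorem to construct a table that has approximate unitary representations of polynomial dimension, but no small action of this kind.
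\end{abstract}

\section{Introduction}

\subsection{Streaming Algorithms and Parenthesis Languages}

A streaming algorithm reads its input one symbol at a time, with a memory much smaller than the input. In this model one can prove unconditionally that qubits are more useful than bits. The first exponential separations, by Le Gall~\cite{LeG09} and Gavinsky \emph{et al.}~\cite{GKKRW08}, were obtained by presenting communication problems as streams. The former relies on many repetitions of the same data, and the latter on a promise.

Jain and Nayak~\cite{JN14} asked whether quantum memory helps with checking syntax. Their test case was \dyck(2), the language of balanced words over two kinds of parenthesis. It has a one-pass randomized algorithm with space $O(\sqrt{n\log n})$~\cite{MMN14}, and randomized algorithms with $T$ unidirectional passes need space $\Omega(\sqrt n/T)$~\cite{CCKM13,JN14}. Nayak and Touchette~\cite{NT17} proved that quantum algorithms need space $\Omega(\sqrt n/T^3)$. So with one pass, quantum memory saves at most a logarithmic factor for \dyck(2).

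One-pass quantum advantages have since been found for estimation and optimization. Examples are triangle counting~\cite{Kal21}, Max-DiCut~\cite{KPV24}, Max-$k$SAT~\cite{WaY26}, and optimal polynomial intersection, where the advantage persists against many classical passes~\cite{WuY26}. In automata theory, quantum machines of constant size recognize palindromes and some word problems~\cite{AW02,Rem20}, but they sweep over the input many times. These results do not tell us whether the conclusion of Ref.~\cite{NT17} is special to \dyck(2), or holds for syntax checking in general.

We study this question for expressions in which each pair of brackets encloses one binary operator. Brackets and operators carry labels, and the three labels must be compatible. Let $\Sigma$ be a finite subset of a group, with $1\in\Sigma$. The language $\Expr(\Sigma)$ has the letters $\lb a,\mb a,\rb a$ for $a\in\Sigma$, and the grammar
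\begin{equation}\label{eq-grammar}
E\quad\longrightarrow\quad \varepsilon\quad\big|\quad \lb a E\ \mb b E\ \rb c
\qquad\qquad (a,b,c\in\Sigma,\ ab=c).
\end{equation}
Here $\varepsilon$ is the empty word. The group serves only to specify a finite list of allowed triples. The language is deterministic context-free, and in fact visibly pushdown~\cite{AM04}.

\subsection{Overview of Results}

Our main result is that one of these languages is exponentially easier for quantum algorithms.

\begin{theorem}\label{th-main}
There are a finite subset $\Sigma$ of a group and a constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item A one-pass quantum streaming algorithm recognizes $\Expr(\Sigma)$ on inputs of length $n$ with error at most $1/3$, using $O(\log^2 n)$ qubits and polylogarithmic time per symbol.
\item For every sufficiently large $n$ divisible by $3$ and every $T\ge1$, any randomized streaming algorithm with $T$ unidirectional passes that recognizes $\Expr(\Sigma)$ on inputs of length $n$ with error at most $1/3$ uses at least $n^{c_0}/T$ bits.
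\end{enumerate}
\end{theorem}

All words of the language have length divisible by $3$. There is no promise on the input. The quantum algorithm is uniform and is charged for its classical memory and random seeds, while the classical algorithm may be non-uniform and has free random bits. To our knowledge, this is the first super-polynomial gap between one-pass quantum and randomized space for a deterministic context-free language. The set $\Sigma$ is large and the exponent $c_0$ is small; we have not optimized either.

The language is close to \dyck(2). If we append an $E$ to the second production in~\eqref{eq-grammar}, then \dyck(2) embeds in the resulting language: write its two opening parentheses as $\lb 1$ and $\lb a$, for some $a\ne1$, and the closing ones as $\mb 1\rb 1$ and $\mb 1\rb a$. The quantum lower bound of Ref.~\cite{NT17} then applies. Thus the small-space algorithm depends on the expressions being fully parenthesized.

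The classical lower bound has to separate bits from qubits, so a reduction from Augmented Index will not do. We instead extract algebraic structure from the algorithm. An \emph{$\eta$-model} of $\Sigma$ assigns to each element a Markov kernel on a finite probability space $\Omega$. After composition with a fixed noise kernel, these kernels obey the multiplication table up to error $\eta$. The \emph{size} of the model is $\ln|\Omega|$, and the \emph{displacement} of an element measures how far it is from acting trivially; see Definition~\ref{def-model}.

\begin{theorem}\label{th-reduction}
Let $\Sigma\ni1$ be any finite subset of a group, and let $J\in\Sigma\setminus\{1\}$. There is a constant $C$ with the following property. Suppose a randomized algorithm with $T$ unidirectional passes and space $s$ recognizes $\Expr(\Sigma)$ with error at most $1/3$ on inputs of length $n$, a positive multiple of $3$. Put
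\[
\sigma=CT(s+\ln n),\qquad \eta=C\sigma^{3/4}n^{-1/12}.
\]
Then $\Sigma$ has an $\eta$-model of size at most $\sigma$ in which $J$ has displacement at least $1/16-\eta$.
\end{theorem}

The proof begins with nested copies of a random instance, as in the direct sum arguments for the \textsc{Ascension} problem~\cite{MMN14,JN14,NT17}. Averaging over the copies shows that the algorithm essentially forgets how the current stack was produced. This is reminiscent of path independence for turnstile streams~\cite{LNW14}. The difficulty is that the transitions of the algorithm need not be invertible. We use an entropy-regularized transport problem to define a noise kernel, and show that at most positions the transitions can be undone up to this noise. Undoing a step by means of small conditional mutual information is the classical counterpart of the use of recovery maps in Ref.~\cite{NT17}.

The second ingredient is a suitable multiplication table. Below, $\|\cdot\|_2$ is the normalized Hilbert--Schmidt norm.

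\begin{theorem}\label{th-group}
There are a finite subset $\Sigma\ni1$ of a group, an element $J\in\Sigma\setminus\{1\}$, and constants $\delta_0,c_1>0$ such that the following hold.
\begin{enumerate}
\item For all sufficiently large $L$ there are unitary operators $U_a$, $a\in\Sigma$, on $2L$ qubits, with uniform circuits of size polynomial in $L$, such that $\|U_aU_b-U_c\|_2$ is $O(2^{-L/2})$ when $ab=c$ and at least $\delta_0$ when $ab\neq c$.
\item For all sufficiently small $\eta>0$, every $\eta$-model of $\Sigma$ in which $J$ has displacement at least $1/32$ has size at least $\eta^{-c_1}$.
\end{enumerate}
\end{theorem}

In this group, a gate is conjugate to the product of four controlled copies of itself, one for each vector in a basis of $\mathbb C^4$. This holds for nine different bases, which form a Kochen--Specker set. In a classical model, the displacements of the four copies must then add up to more than that of the gate, by a constant factor, for some basis. Repeating the step $L$ times gives commuting elements with exponentially large total displacement. An information cost argument for Set Disjointness bounds this total in terms of the size of the model.

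Theorem~\ref{th-group} is related to the sofic and hyperlinear profiles of groups~\cite{Cor13,SV18}. Lohrey \emph{et al.}~\cite{LLTX22} observed that sofic approximations give streaming algorithms for word problems; Theorem~\ref{th-reduction} goes from algorithms to approximations. Large lower bounds on profiles appear in Refs.~\cite{Slo18,DM26}, and we follow Slofstra~\cite{Slo18} in controlling errors through the areas of relations. Burton and Juschenko~\cite{BJ26} recently gave a hyperlinear group that is not sofic. We do not use these results, as we need small unitary approximations together with a lower bound for Markov kernels with noise, which are more general than permutations. Our generators adapt the self-similar groups of Neumann~\cite{Neu86}, with a stable letter used as by Grigorchuk~\cite{Gri98}. That contextuality costs classical memory is known in other settings; see, e.g., Ref.~\cite{KGPLC11}.

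\paragraph{Organization.}
Section~\ref{sec-prelim} collects definitions and standard facts. Theorem~\ref{th-reduction} is proved in Section~\ref{sec-reduction}. Section~\ref{sec-tools} constructs the group and proves the first part of Theorem~\ref{th-group}. Section~\ref{sec-lower} proves the second part and the classical space bound. The quantum algorithm is in Section~\ref{sec-alg}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Streaming Algorithms}

A quantum streaming algorithm applies a quantum channel to its memory for each symbol that it reads, and measures at the end; see Ref.~\cite{NT17}. A randomized algorithm with space $s\ge1$ is a distribution over deterministic algorithms with $2^s$ states, whose transitions may depend on the input length, the pass, and the position. All passes go from left to right.

By an \emph{automaton} we mean a deterministic finite automaton with a start state. We write $\omega w$ for the state reached from $\omega$ on the word $w$.

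A word is \emph{well-shaped} if it is generated by~\eqref{eq-grammar} without the condition $ab=c$. Its letters are then grouped in a unique way into \emph{nodes} $(\lb a,\mb b,\rb c)$, which form a binary tree. A node is \emph{legal} if $ab=c$.

\subsection{Distance and Information Measures}

All random variables are discrete, and information is measured in nats. We write $\Delta$ for total variation distance. The Pinsker inequality states that $\Delta(P,Q)^2\le\KL(P\|Q)/2$. With the chain rule and concavity of the square root, it gives two standard facts.

\begin{lemma}[Average encoding]\label{lem-avg}
Let $X_1,\dots,X_m,Y,Z$ be jointly distributed, where $Y$ takes at most $e^\sigma$ values. For uniform $i\in[m]$,
\[
\E\,\Delta\big(\law(Y\mid Z,X_{\le i}),\ \law(Y\mid Z,X_{<i})\big)\le\sqrt{\sigma/m}.
\]
\end{lemma}

\begin{lemma}[Recovery]\label{lem-rec}
Let $X,Y,Z$ be jointly distributed, and let $\tilde X$ be a fresh sample from $\law(X\mid Z)$. Then $\Delta(\law(X,Y),\law(\tilde X,Y))\le\sqrt{\rI(X:Y\mid Z)}$.
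\end{lemma}

We also use an inequality of Csisz\'ar~\cite{Csi75}. If $\pi^*$ minimizes $\KL(\cdot\|\xi)$ over a convex set of distributions, with finite value, then every $\pi$ in the set satisfies
\begin{equation}\label{eq-csiszar}
\KL(\pi\|\xi)\ge\KL(\pi\|\pi^*)+\KL(\pi^*\|\xi).
\end{equation}

For a pseudometric $d$ on a finite set, the transport distance $\sW(\mu,\nu)$ is the minimum of $\E d(\omega,\omega')$ over couplings of $\mu$ and $\nu$. It is convex in each argument and satisfies the triangle inequality.

\subsection{Kernels and Models}

A \emph{kernel from $\mu$ to $\nu$} is a stochastic matrix $R$ with $\mu R=\nu$. Kernels compose from left to right. The reversal $R^*$ is the kernel from $\nu$ to $\mu$ with $\nu(y)R^*(y,\omega)=\mu(\omega)R(\omega,y)$. For two kernels from $\mu$ to $\nu$, let
\[
\|R-R'\|=\tfrac12\sum_{\omega,y}\mu(\omega)\,|R(\omega,y)-R'(\omega,y)|.
\]
This is the distance between the joint laws of input and output. It is unchanged by reversal, and does not increase under composition with a kernel on either side.

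\begin{definition}\label{def-model}
An \emph{$\eta$-model} of $\Sigma$ consists of a distribution $\mu$ on a finite set $\Omega$, and kernels $N$ and $Q_a$, $a\in\Sigma$, from $\mu$ to $\mu$, such that
\[
\|NQ_1-N\|\le\eta,\qquad \|NQ_a-Q_aN\|\le\eta,\qquad \|NQ_aQ_b-NQ_{ab}\|\le\eta
\]
whenever $a,b,ab\in\Sigma$. Its \emph{size} is $\ln|\Omega|$. The \emph{displacement} of $a$ is $\|NQ_a-N\|$.
\end{definition}

If $\mu$ is uniform, $N$ is the identity, and the $Q_a$ are permutations, then these distances are the normalized Hamming distances used to define sofic groups.

\subsection{Groups and Areas}

We write $[g,h]=ghg^{-1}h^{-1}$. Given a finite set of relators in a free group, $\Area(w)$ is the least number of conjugates of relators and their inverses whose product is $w$. Area is subadditive, and invariant under conjugation and inversion. We say that $w$ and $w'$ \emph{differ by area} $\Area(ww'^{-1})$. By the van Kampen lemma, the conjugating words may be taken to have length $O(|w|+\Area(w))$~\cite{Bri02}.

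The binary icosahedral group $\mathrm{SL}_2(\mathbb F_5)$ is a subgroup of $\mathrm{SU}(2)$ with algebraic entries. It contains the quaternion group, so $-\bI$ is the commutator of two of its elements. It is perfect and has trivial Schur multiplier. By the K\"unneth formula, the same is true of its direct square. If either group is written as $F/K$ with $F$ free, the Hopf formula~\cite{Bro82} therefore gives
\begin{equation}\label{eq-hopf}
K\cap[F,F]=[K,F].
\end{equation}

We use the normalized trace $\tr$, and $\|X\|_2^2=\tr(X^\dagger X)$.

\subsection{A Kochen--Specker Set}

Cabello, Estebaranz, and Garc\'ia-Alcaine~\cite{CEG96} found the following nine orthogonal bases of $\mathbb C^4$, where $\m=-1$:
\[
\begin{array}{lll}
\{0001,\,0010,\,1100,\,1\m00\}&\{0001,\,0100,\,1010,\,10\m0\}&\{0010,\,0100,\,1001,\,100\m\}\\
\{1\m1\m,\,1\m\m1,\,1100,\,0011\}&\{1\m1\m,\,1111,\,10\m0,\,010\m\}&\{1\m\m1,\,1111,\,100\m,\,01\m0\}\\
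\{11\m1,\,111\m,\,1\m00,\,0011\}&\{11\m1,\,\m111,\,1010,\,010\m\}&\{111\m,\,\m111,\,1001,\,01\m0\}.
\end{array}
\]
Let $V$ be the set of $18$ lines spanned by these vectors. From now on, \emph{basis} means one of these nine sets of lines. Every line of $V$ lies in exactly two bases. Since nine is odd, no subset of $V$ meets every basis exactly once.

Let $e_0,e_1,e_2,e_3$ be the coordinate lines, in order. Note that $e_1,e_2\in V$ and $e_0\notin V$.

\section{From Streaming Algorithms to Models}\label{sec-reduction}

In this section we prove Theorem~\ref{th-reduction}. Let $q=|\Sigma|$. Implicit constants depend only on $q$.

\subsection{The Input Distribution}

A \emph{block} is a pair $\beta=(\alpha,c)$, where $\alpha=\alpha_1\cdots\alpha_j$ is a string over $\Sigma$ and $c\in\Sigma$. We abbreviate the block $(\varepsilon,c)$ to $c$, and the word $\lb{\alpha_1}\cdots\lb{\alpha_j}$ to $\lb\alpha$. The opening and closing words of a block are
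\[
\op(\beta)=\lb\alpha\lb c\mb 1,\qquad
\cl(\beta)=\rb c\ \mb1\rb{\alpha_j}\cdots\mb1\rb{\alpha_1}.
\]
For a sequence $x$ of blocks, $\op(x)$ concatenates the opening words in order, and $\cl(x)$ concatenates the closing words in reverse order. If $w\in\Expr(\Sigma)$, then $\op(x)\,w\cl(x)\in\Expr(\Sigma)$.

In a \emph{random block}, $|\alpha|=j$ with probability $2^{-j-1}$, and all labels are uniform and independent. Each block $c\in\Sigma$ has probability $1/(2q)$.

Let $m$ be a parameter. A \emph{filler} for position $k\in[m]$ is the random word $f=\op(y)\cl(y)$, where $y$ consists of a uniform block $c'\in\Sigma$ followed by $m-k$ independent random blocks. A \emph{detour} for the block $\beta=(\alpha,c)$ at position $k$ is the random word
\[
\dtr(\beta)=\lb\alpha\lb a f\ \mb b,
\]
where $(a,b)$ is uniform among the pairs in $\Sigma^2$ with $ab=c$. There are at most $q$ such pairs, and $(c,1)$ is one of them. Replacing $\op(\beta)$ by a detour preserves membership in the language.

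A \emph{segment} has a \emph{content} $x$, which consists of $m$ independent random blocks. With probability $1/2$ the segment is \emph{direct}, and its word is $\op(x)$. Otherwise we replace the opening word at one uniformly chosen position by a detour. A \emph{window} is a sequence of $m$ independent segments, and its content is the concatenation of their contents. Conditioning on a segment or window means conditioning on all its random choices.

The \emph{valid input} is
\[
X_1\cdots X_m\ \cl(Z_1\cdots Z_m),
\]
where $X_1,\dots,X_m$ are independent windows with contents $Z_1,\dots,Z_m$. It always belongs to $\Expr(\Sigma)$.

For $i,k\in[m]$, a window is \emph{planted at $(i,k)$} if its $i$th segment is direct and the $k$th block of that segment is the block $1$. This event has probability $1/(4q)$. To \emph{corrupt} such a window, change the letter $\lb1$ of this block to $\lb J$. We keep the original content, so the closing word is unchanged. The \emph{corrupted input} is obtained by choosing $j,i,k\in[m]$ uniformly, conditioning $X_j$ on being planted at $(i,k)$, and corrupting it. It is well-shaped and has one illegal node.

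Both inputs have expected length $O(m^3)$. We choose $m=\Theta(n^{1/3})$ so that each is longer than $n-3$ with probability at most $1/100$. Theorem~\ref{th-reduction} holds with a one-point model when $\eta\ge1/16$. So we may assume that $n$ is large and that
\[
\eta_0=(\sigma^3/m)^{1/4}
\]
is smaller than any prescribed constant. It suffices to construct an $O(\eta_0)$-model of size at most $\sigma$ with displacement at least $1/16-O(\eta_0)$.

\subsection{From Many Passes to One Automaton}

Run an automaton on a window planted at $(i,k)$, and consider the joint law of the content and the final state. Do the same for the corrupted window. The \emph{advantage} of the automaton is the total variation distance between these two laws, averaged over $i,k$.

\begin{lemma}\label{lem-passes}
Some automaton with at most $e^\sigma$ states has advantage at least $1/4$.
\end{lemma}

\begin{proof}
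On a well-shaped word $w$ of length at most $n-3$, simulate the algorithm on $\lb1 w\,\mb1 w'\,\rb1$, where $w'$ is a fixed word of the language of length $n-3-|w|$. This needs only a position counter. On longer words the simulation may behave arbitrarily. It accepts the valid input with probability $p>0.65$, and the corrupted input with probability $p'<0.35$.

Fix the random bits. Let the \emph{transcript} be the $T$-tuple of states, including counters, at the end of $w$ in the $T$ passes. It determines the output and the state at the start of $w$ in every pass. For a candidate transcript $\tau$, let $\mathcal A_\tau$ be the product automaton that runs all passes in parallel from the start states determined by $\tau$. By induction on the passes, the transcript equals $\tau$ if and only if $\mathcal A_\tau$ ends in state $\tau$. There are at most $e^\sigma$ tuples.

Fix $\tau$, $j$ and $X_{<j}$. The conditional probability of $\tau$ given $X_j$ is a function $g$ of the content $Z_j$ and the state of $\mathcal A_\tau$ after that window. The same function applies when the window is corrupted. Let $\bar g=\E g$, where unmarked expectations refer to the valid input.

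Suppose that the lemma is false. Apply this assumption to $\mathcal A_\tau$, started in its state after $X_{<j}$. As $\min(g,\bar g)$ takes values in $[0,\bar g]$, on average over $i,k$ we have
\[
\E_{\rm corrupted} g\ \ge\ \E_{\rm planted}\min(g,\bar g)-\frac{\bar g}4\ \ge\ \frac34\,\bar g-4q\,\E(\bar g-g)_+ .
\]
The sum of $(\bar g-g)_+$ over all $\tau$ is the distance between the laws of the transcript given $X_{\le j}$ and given $X_{<j}$. Sum the inequality over accepting $\tau$, and average over $j$, $X_{<j}$ and the random bits. Lemma~\ref{lem-avg} gives $p'\ge\frac34p-4q\sqrt{\sigma/m}$, which is false when $\eta_0$ is small.
\end{proof}

\subsection{The Automaton at a Typical Position}

Fix the automaton of Lemma~\ref{lem-passes}, with state set $\Omega$. Let a random window have segments $u_1,\dots,u_m$ with contents $x_1,\dots,x_m$. A \emph{site} is a triple $(i,u_{<i},k)$, where $i,k\in[m]$ are uniform.

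Given $i$ and $u_{<i}$, let $\omega_0$ be the state after $u_{<i}$. We compare states by their effect on the rest of the window:
\[
\Lambda(\omega)=\law(x_{>i},\ \omega u_{>i}),\qquad d(\omega,\omega')=\Delta(\Lambda(\omega),\Lambda(\omega')).
\]
For independent random blocks $\beta_1,\dots,\beta_m$ and $0\le j\le m$, put
\[
Y_j=\omega_0\op(\beta_{\le j}),\qquad \mu_j=\law(Y_j),\qquad
d_j(\omega,\omega')=\E\, d\big(\omega\op(\beta_{>j}),\ \omega'\op(\beta_{>j})\big).
\]
Each $d_j$ is a pseudometric bounded by $1$. For a random block $\beta$,
\begin{equation}\label{eq-mart}
d_{k-1}(\omega,\omega')=\E_\beta\, d_k(\omega\op(\beta),\ \omega'\op(\beta)).
\end{equation}
Finally, for a block $\beta=(\alpha,a)$, let $\nu_\beta$ be the law of the state $Y_{k-1}\lb\alpha\lb a f$, where $f$ is a filler for position $k$.

The next lemma says that detours have little effect, that a filler hides the label preceding it, and that the blocks $1$ and $J$ are nevertheless distinguished.

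\begin{lemma}\label{lem-site}
We can associate a distribution $\nu$ on $\Omega$ with each site so that the quantities
\begin{align*}
\delta_1&=\E\, d_k\big(Y_{k-1}\op(\beta),\ Y_{k-1}\dtr(\beta)\big),\\
\delta_2&=\E_\beta\,\Delta(\nu_\beta,\nu),\\
\zeta&=\E\, d_k\big(Y_{k-1}\op(1),\ Y_{k-1}\op(J)\big)
\end{align*}
satisfy $\E\delta_1\le2\sqrt{\sigma/m}$, $\E\delta_2\le2\sqrt{\sigma/m}$, and $\E\zeta\ge1/4$ over a random site.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-avg} to $u_1,\dots,u_m$ and the final state, conditioned on $x_1,\dots,x_m$. Since $x_{>i}$ is independent of $u_{\le i}$, the average distance between $\Lambda(\omega_0u_i)$ and its mean given $u_{<i},x_i$ is at most $\sqrt{\sigma/m}$. Given $x_i$, the segment is direct with probability $1/2$. The triangle inequality through this mean gives the bound on $\delta_1$.

Next apply Lemma~\ref{lem-avg} to $Y_m$ and the blocks in the order $\beta_m,\dots,\beta_1$. The average distance between $\law(Y_m\mid\beta_{\ge k})$ and $\law(Y_m\mid\beta_{>k})$ is at most $\sqrt{\sigma/m}$. It at most doubles if we condition on the string in $\beta_k$ being nonempty. Under that condition $\beta_k=(\alpha a,c')$, where $(\alpha,a)$ is distributed as a random block and $c'$ is uniform and independent of it. With $y=(c',\beta_{>k})$ and $f=\op(y)\cl(y)$, we have
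\[
Y_m\cl(y)=Y_{k-1}\lb\alpha\lb a f .
\]
Define $\nu$ by sampling $y$, sampling a state from $\law(Y_m\mid\beta_{>k})$, and reading $\cl(y)$. The bound on $\delta_2$ follows from data processing.

For $\zeta$, reveal $u_{<i}$ in both laws in the definition of advantage. This does not decrease their distance, and makes its average equal to $\E\zeta$.
\end{proof}

Put $\delta=\delta_1+\delta_2$. For a kernel $R$ from $\mu_{k-1}$ to $\mu_k$ and a block $\beta$, define
\[
\err_\beta(R)=\E\, d_k(\omega\op(\beta),y),\qquad\text{where }\omega\sim\mu_{k-1},\ y\sim R(\omega,\cdot).
\]

\begin{lemma}\label{lem-kernels}
The following hold at every site.
\begin{enumerate}
\item There are kernels $P_\beta$ from $\mu_{k-1}$ to $\mu_k$ with $\E_\beta\err_\beta(P_\beta)\le2q\delta$.
\item There are kernels $H_a$ from $\mu_{k-1}$ to $\nu$ and $M_b$ from $\nu$ to $\mu_k$, for $a,b\in\Sigma$, with $\err_{ab}(H_aM_b)=O(\delta)$ whenever $ab\in\Sigma$.
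\end{enumerate}
\end{lemma}

\begin{proof}
We use the transport distance for $d_k$, and write $\mu w$ for the image of a distribution $\mu$ under a word $w$. A detour uses the factorization $(c,1)$ with probability at least $1/q$. Hence
\[
\E_\beta\,\sW(\mu_{k-1}\op(\beta),\ \nu\,\mb1)\le q\delta_1+\delta_2\le q\delta .
\]
By convexity, $\sW(\mu_k,\nu\,\mb1)\le q\delta$ as well. For the first part, let $P_\beta$ read $\op(\beta)$ and then apply an optimal transport to $\mu_k$.

Let $H_a$ read $\lb a f$, and then pass from $\nu_a$ to $\nu$ by a maximal coupling. The second step changes the state with probability at most $2q\delta_2$. Suppose that $ab\in\Sigma$. Starting from $\omega\sim\mu_{k-1}$, apply $H_a$ and read $\mb b$. The result is at expected distance at most $2q^2\delta_1+2q\delta_2$ from $\omega\op(ab)$. The case $a=1$ shows that $\sW(\nu\,\mb b,\mu_{k-1}\op(b))=O(\delta)$, and so $\sW(\nu\,\mb b,\mu_k)=O(\delta)$ by the first part. Let $M_b$ read $\mb b$ and then apply an optimal transport to $\mu_k$. The triangle inequality completes the proof.
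\end{proof}

\subsection{The Noise Kernel}

Let $\lambda=64q\sigma$. For a coupling $\pi=\law(\omega,\omega')$ of $\mu_j$ with itself, define
\[
\cE_j(\pi)=\rI(\omega:\omega')+\lambda\E\, d_j(\omega,\omega').
\]
Up to an additive constant, this is the relative entropy of $\pi$ with respect to the distribution proportional to $\mu_j(\omega)\mu_j(\omega')e^{-\lambda d_j(\omega,\omega')}$. So it has a unique minimizer $\pi_j$, which is symmetric. Let $\cE_j^*$ be the minimum value. The diagonal coupling shows that $0\le\cE^*_j\le\sigma$ and $\cE^*_0=0$. By~\eqref{eq-csiszar},
\begin{equation}\label{eq-pyth}
\cE_j(\pi)\ge\cE^*_j+\KL(\pi\|\pi_j).
\end{equation}

At a given site, let $N$ and $N'$ be the kernels with joint laws $\pi_{k-1}$ and $\pi_k$. Each is its own reversal. Put
\[
\gamma=\cE^*_{k-1}-\cE^*_k+4q\lambda\delta .
\]

\begin{lemma}\label{lem-noise}
At every site, $\gamma\ge0$. Moreover, let $R,R'$ be kernels from $\mu_{k-1}$ to $\mu_k$. Draw $(\omega,\omega')\sim\pi_{k-1}$, and then independently $y\sim R(\omega,\cdot)$ and $y'\sim R'(\omega',\cdot)$. For every $c\in\Sigma$,
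\begin{align}
\|R^*NR'-N'\|^2+\rI(\omega:\omega'\mid y)&\le2q\gamma+\lambda\err_c(R)+\lambda\err_c(R'),\label{eq-noise}\\
\E\, d_k(\omega\op(c),\ \omega'\op(c))&\le1/32.\label{eq-short}
\end{align}
\end{lemma}

\begin{proof}
For each block $\beta$, let $v_\beta=\rI(\omega:\omega')+\lambda\E\, d_k(\omega\op(\beta),\omega'\op(\beta))$. By~\eqref{eq-mart}, $\E_\beta v_\beta=\cE^*_{k-1}\le\sigma$. So $v_c\le2q\sigma$, which gives~\eqref{eq-short}.

By data processing and the chain rule,
\[
\rI(y:y')\le\rI(y:\omega')=\rI(\omega:\omega')-\rI(\omega:\omega'\mid y).
\]
Apply~\eqref{eq-pyth} to $\law(y,y')$, and bound $d_k(y,y')$ by the triangle inequality. For every block $\beta$ we get
\begin{equation}\label{eq-gap}
\KL(\law(y,y')\|\pi_k)+\rI(\omega:\omega'\mid y)\le v_\beta-\cE^*_k+\lambda\err_\beta(R)+\lambda\err_\beta(R').
\end{equation}
First take $R=R'=P_\beta$. The right side is then non-negative for each $\beta$, and its mean is at most $\gamma$. Hence $\gamma\ge0$ and $v_c-\cE^*_k\le2q\gamma$. For general $R,R'$, substitute this bound in~\eqref{eq-gap}. The law of $(y,y')$ is the joint law of $R^*NR'$, so the Pinsker inequality gives~\eqref{eq-noise}.
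\end{proof}

\subsection{The Model}

\begin{proof}[Proof of Theorem~\ref{th-reduction}]
For fixed $i,u_{<i}$, the differences $\cE^*_{k-1}-\cE^*_k$ sum to $-\cE^*_m\le0$. So $\E\gamma\le4q\lambda\E\delta=O(\eta_0^2)$ over a random site. Also $\zeta\ge1/8$ with probability at least $1/8$. As $\gamma$ and $\delta$ are non-negative, the Markov inequality gives a site with
\[
\zeta\ge1/8,\qquad \gamma+\lambda\delta=O(\eta_0^2).
\]
Fix this site. We write $\approx$ between kernels at distance $O(\eta_0)$.

Let $R,R'$ be any two kernels of the form $H_aM_b$ with the same product $ab\in\Sigma$. By Lemma~\ref{lem-kernels}, both terms on the left of~\eqref{eq-noise} are $O(\eta_0^2)$. Using Lemma~\ref{lem-rec} for the second term, and then reversing, we get
\begin{equation}\label{eq-inverse}
R^*NR'\approx N',\qquad NRR^*\approx N,\qquad RR^*N\approx N .
\end{equation}
It follows that $NR'\approx RR^*NR'\approx RN'$. With $R_c=H_cM_1$, this yields
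\begin{equation}\label{eq-intertwine}
NR_c\approx R_cN',\qquad R_c^*N\approx N'R_c^*,\qquad NH_aM_b\approx NR_{ab}.
\end{equation}

We now use the fact that all the kernels $H_a$ have the same output distribution $\nu$. Draw $(\omega,\omega')\sim\pi_{k-1}$ and $z\sim H_a(\omega,\cdot)$, and then independently $y\sim M_1(z,\cdot)$ and $y''\sim M_b(z,\cdot)$. The law of $y''$ given $y$ is the kernel $G_b=M_1^*M_b$, which does not depend on $a$. Given $\omega$, the pair $(y,y'')$ is independent of $\omega'$. So $\rI(y'':\omega'\mid y)\le\rI(\omega:\omega'\mid y)=O(\eta_0^2)$. Lemma~\ref{lem-rec} now gives $NH_aM_b\approx NR_aG_b$, and therefore
\[
NR_{ab}\approx NR_aG_b\approx R_aN'G_b .
\]
Taking $a=1$ in the first relation and multiplying by $R_1^*$, we find that $R_1^*NR_b\approx N'G_b$. Hence
\begin{equation}\label{eq-product}
NR_{ab}\approx R_aR_1^*NR_b .
\end{equation}

Define $Q_a=R_aR_1^*$, a kernel from $\mu_{k-1}$ to itself. Then $NQ_1\approx N$ by~\eqref{eq-inverse}, and $NQ_a\approx R_aN'R_1^*\approx Q_aN$ by~\eqref{eq-intertwine}. By~\eqref{eq-product}, $NQ_{ab}\approx Q_aNQ_b\approx NQ_aQ_b$. So we have an $O(\eta_0)$-model of size at most $\sigma$.

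It remains to bound the displacement of $J$. We have $NQ_JR_1\approx R_JR_1^*NR_1\approx R_JN'\approx NR_J$, so
\[
\|NQ_J-N\|\ge\|NR_J-NR_1\|-O(\eta_0).
\]
Consider the function $d_k(\omega'\op(1),y)$ of an input $\omega'$ and an output $y$. It takes values in $[0,1]$. By~\eqref{eq-short} and the triangle inequality, its mean is at most $1/32+O(\delta)$ under $NR_1$, and at least $\zeta-1/32-O(\delta)$ under $NR_J$. The displacement is therefore at least $1/16-O(\eta_0)$.
\end{proof}

\section{Key Technical Tools}\label{sec-tools}

We now construct the group of Theorem~\ref{th-group}, and show that certain of its relations have small area. From here on, implicit constants depend only on this construction.

\subsection{A Group Closed under Controlled Operations}

For each $v\in V$, choose a copy $A_v\subset\mathrm{SU}(4)$ of the binary icosahedral group that acts on the plane spanned by $e_0$ and $v$, and fixes its orthogonal complement. We require that $A_v$ contain an element $u_v$ exchanging the lines $e_0$ and $v$. To arrange this, take a real reflection of the plane that exchanges the two lines, and multiply it by $\sqrt{-1}$. The result has determinant $1$ and trace $0$, so it is conjugate in $\mathrm{SU}(2)$ to an element of the quaternion group. All entries may be taken algebraic.

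Let $S_0$ be the disjoint union of the $A_v$, viewed as a set of letters. Let $S=S_0\cup\{\hat g:g\in S_0\}$. Write $F_S$ for the free group on $S$, and $F$ for the free group on $S$ and one more letter $t$.

For a line $v$ with projection $\Pi_v$, and a unitary operator $X$, define the controlled operator
\[
\varphi_v(X)=\Pi_v\otimes X+(\bI-\Pi_v)\otimes\bI .
\]
We define representations $\rho_L$ of $F$ on $(\mathbb C^4)^{\otimes L}$. Let $\rho_0$ be trivial. For $L\ge1$ and $g\in S_0$, let
\[
\rho_L(g)=g\otimes\bI,\qquad
\rho_L(\hat g)=\varphi_{e_0}(\rho_{L-1}(\hat g))\ \varphi_{e_1}(\rho_{L-1}(g)).
\]
Thus $\hat g$ looks for the first nonzero digit, and if this digit is $1$, applies $g$ to the next digit, if there is one. Let $\rho_L(t)$ be the cyclic shift of the tensor factors that conjugates $X\otimes\bI_4$ to $\bI_4\otimes X$.

Each $A_v$ is perfect. For every $g\in S_0$, fix a word $\theta(g)=\prod_r[g_r,h_r]$, in letters from the same copy as $g$, that evaluates to $g$.

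\begin{lemma}\label{lem-control}
For each $v\in V$ there is an endomorphism $\Phi_v$ of $F_S$ such that $\rho_L(\Phi_v(x))=\varphi_v(\rho_{L-1}(x))$ for all $x\in S$ and $L\ge1$.
\end{lemma}

\begin{proof}
Let $u=u_{e_2}$. With respect to the first digit, the images of $\hat g$ and $u\hat hu^{-1}$ are block diagonal. Their blocks are the images under $\rho_{L-1}$ of $(\hat g,g,1,1)$ and $(1,h,\hat h,1)$. So their commutator has blocks $(1,[g,h],1,1)$. The word $w_g=\prod_r[\hat g_r,u\hat h_ru^{-1}]$ therefore has image $\varphi_{e_1}(\rho_{L-1}(g))$, and $\hat gw_g^{-1}$ has image $\varphi_{e_0}(\rho_{L-1}(\hat g))$. Conjugation by a letter of $S_0$ moves the control line. So we may take
\[
\Phi_v(g)=(u_vu_{e_1})\,w_g\,(u_vu_{e_1})^{-1},\qquad \Phi_v(\hat g)=u_v\,\hat gw_g^{-1}\,u_v^{-1}.\qedhere
\]
\end{proof}

Put $A=A_{e_1}$, and let $J$ be its central involution. Order each basis arbitrarily. The \emph{relators} are the following finitely many words and their inverses.
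\begin{enumerate}
\item[(R1)] The three-letter words $g\cdot h\cdot(gh)^{-1}$, for $g,h\in A$.
\item[(R2)] $[\Phi_v(x),\Phi_{v'}(x')]$, for $x,x'\in S$ and distinct $v,v'$ in a common basis.
\item[(R3)] $txt^{-1}\big(\prod_{v\in B}\Phi_v(x)\big)^{-1}$, for $x\in S$ and each basis $B$.
\end{enumerate}

\begin{lemma}\label{lem-trace}
For every $w\in F$, the sequence $\tr\rho_L(w)$ converges, and is within $O_w(2^{-L})$ of its limit. The limit is $1$ for every relator, and $0$ for $J$.
\end{lemma}

\begin{proof}
For $x\in S$ and $L\geq 1$, the operator $\rho_L(x)-\rho_{L-1}(x)\otimes\bI_4$ has rank at most $4$. Indeed, this is trivial for $L=1$. For $L\ge2$ it vanishes if $x\in S_0$, and otherwise is supported on strings that begin with $0^{L-2}1$. The normalized traces of two unitary operators differ by at most twice the normalized rank of their difference.

The relators (R1) and (R2) hold exactly in $\rho_L$. The product in (R3) has image $\bI_4\otimes\rho_{L-1}(x)$, so (R3) holds up to rank $4$. The matrix $J$ has eigenvalues $1,1,-1,-1$. This proves the last sentence of the lemma.

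For general $w$ and large $L$, let $l=\lfloor L/2\rfloor$. In both $\rho_L(w)$ and $\rho_{L+1}(w)$, replace the image of each $x\in S$ by $\rho_l(x)\otimes\bI$. This changes the traces by $O(|w|4^{-l})$. Now move all shifts to the left. Each operator becomes a shift by $r$ places times an operator $X$, where $r$ is the exponent sum of $t$ in $w$. The operator $X$ acts on an arc of $l+2|w|$ consecutive digits, and is the same in both cases.

If $r=0$, the two normalized traces are equal. If $r\neq0$, a diagonal entry can be nonzero only at a string that agrees with its shift outside the arc. There are at most $4^{l+2|w|+|r|}$ such strings, so both normalized traces are $O_w(2^{-L})$. In either case $|\tr\rho_{L+1}(w)-\tr\rho_L(w)|=O_w(2^{-L})$.
\end{proof}

We have $\|\rho_L(w)-\bI\|_2^2=2-2\,\mathrm{Re}\tr\rho_L(w)$. So the words with limiting trace $1$ form a normal subgroup of $F$. Let $\Gamma$ be the quotient. Define $\Sigma\subset\Gamma$ to consist of $1$, the generators, their inverses, and all prefixes of relators. By Lemma~\ref{lem-trace}, the relators hold in $\Gamma$, and $J\in\Sigma\setminus\{1\}$.

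\begin{proof}[Proof of Theorem~\ref{th-group}, first part]
Fix a word representing each $a\in\Sigma$, and let $U_a$ be its image under $\rho_L$. Both estimates follow from Lemma~\ref{lem-trace}, applied to the finitely many words $abc^{-1}$. Each generator is a shift or a product of at most $L$ multiply-controlled gates from $S_0$. So it has a uniform circuit of polynomial size on $O(L)$ qubits, over a fixed finite set of gates with algebraic entries.
\end{proof}

\subsection{Area Estimates}

Areas are taken with respect to (R1)--(R3). We would like to apply $\Phi_v$ to a relation and get another relation. The relators directly give something weaker, namely that the image is central in $\Phi_v(F_S)$.

\begin{lemma}\label{lem-area}
Let $w,z\in F_S$, and let $v,v'$ be distinct lines of a basis $B$.
\begin{enumerate}
\item $\Area([\Phi_v(w),\Phi_{v'}(z)])\le|w||z|$.
\item The words $twt^{-1}$ and $\prod_{v''\in B}\Phi_{v''}(w)$ differ by area $O(|w|^2)$.
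\item $\Area(\Phi_v([w,z]))\le2\Area(w)+O(|w|^2+|w||z|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, apply (R2) once for each pair of letters. For the second, apply (R3) to each letter of $w$, and sort the factors using (R2).

For the third, let $w'=\prod_{v''\in B\setminus\{v\}}\Phi_{v''}(w)$. By the first two parts, $\Phi_v(w)$ and $twt^{-1}w'^{-1}$ differ by area $O(|w|^2)$. Make this replacement at both occurrences in $[\Phi_v(w),\Phi_v(z)]$, and delete the two occurrences of $w$ at cost $2\Area(w)$. What remains is $[w'^{-1},\Phi_v(z)]$, which has area at most $3|w||z|$.
\end{proof}

We remove the central error by using~\eqref{eq-hopf}. Extend $\theta$ to an endomorphism of the free group on the letters of $A$. For $p=(v_1,\dots,v_j)\in V^j$, define on this free group the homomorphism
\[
\psi_p=\Phi_{v_1}\circ\cdots\circ\Phi_{v_j}\circ\theta^j ,\qquad\text{so that}\qquad \psi_{vp}=\Phi_v\circ\psi_p\circ\theta .
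\]
Call two distinct sequences in $V^j$ \emph{separated} if, at the first position where they differ, their entries lie in a common basis.

\begin{lemma}\label{lem-copies}
Let $p,p'\in V^j$ and $g,h\in A$. The length of $\psi_p(g)$ and each of the following quantities is at most $2^{O(j+1)}$:
\begin{enumerate}
\item the area of $\psi_p(g)\psi_p(h)\psi_p(gh)^{-1}$, where $gh$ is a single letter;
\item the area of $[\psi_p(g),\psi_{p'}(h)]$, if $p$ and $p'$ are separated;
\item the area by which $t\psi_p(g)t^{-1}$ and $\prod_{v\in B}\psi_{vp}(g)$ differ, for each basis $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The length bound is immediate. Let $a_j$ be the largest area in the first two parts. We have $a_0\le1$, and we show that $a_{j+1}\le O(a_j)+2^{O(j+1)}$. This proves those two parts.

Present $A\times A$ as $F'/K$, where $F'$ is free on two copies of the letters of $A$. The defining words are the two multiplication tables and the commutators between the copies. Let $\theta$ act on both copies. It induces the identity on $A\times A$, and its image lies in $[F',F']$. So by~\eqref{eq-hopf}, each defining word $r$ satisfies $\theta(r)\in[K,F']$. Fix an expression of $\theta(r)$ as a product of commutators $[w,z]^{\pm1}$ with $w\in K$ and $z\in F'$. Fix also an expression of each such $w$ as a product of conjugates of defining words and their inverses. These finitely many choices do not depend on $j$.

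Consider two separated sequences $vp$ and $v'p'$ of length $j+1$. If $v\ne v'$, the required bound is the first part of Lemma~\ref{lem-area}. If $v=v'$, then $p$ and $p'$ are separated. Let $\psi:F'\to F_S$ equal $\psi_p$ on the first copy and $\psi_{p'}$ on the second. The commutator in question is $\Phi_v(\psi(\theta(r)))$ for a defining word $r$. It is a product of $O(1)$ words $\Phi_v([\psi(w),\psi(z)])^{\pm1}$. Here $\psi(w)$ has area $O(a_j)$, and $\psi(w),\psi(z)$ have length $2^{O(j+1)}$. The third part of Lemma~\ref{lem-area} gives the bound. The same argument with $A$ in place of $A\times A$ bounds the areas in the first part.

For the third part, Lemma~\ref{lem-area} shows that $\prod_{v\in B}\psi_{vp}(g)$ and $t\psi_p(\theta(g))t^{-1}$ differ by area $2^{O(j+1)}$. The equation $\theta(g)=g$ follows from $O(1)$ relators of type (R1). So $\psi_p(\theta(g))$ and $\psi_p(g)$ differ by area $O(a_j)$.
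\end{proof}

\section{The Classical Lower Bound}\label{sec-lower}

Fix an $\eta$-model of size $\sigma$ of the set $\Sigma$ constructed above. For a word $w$ in the generators and their inverses, not necessarily reduced, let $Q_w$ be the product of the kernels of its letters. Define
\[
D(w,w')=\|NQ_w-NQ_{w'}\|,\qquad \ell(w)=D(w,\varepsilon).
\]

\subsection{Relating Distance to Area}

\begin{lemma}\label{lem-distance}
For all words $u,z,w,w'$, we have $D(uwz,uw'z)\le D(w,w')+2|u|\eta$. If $w$ and $w'$ have length at most $M$ and differ by area at most $M$, then $D(w,w')=O(M^4\eta)$.
\end{lemma}

\begin{proof}
The first claim follows from $\|NQ_u-Q_uN\|\le|u|\eta$ and contraction under composition.

Let $r$ be a relator or a word $xx^{-1}$. All its prefixes lie in $\Sigma$, so multiplying from the left gives $\ell(r)=O(\eta)$. By the first claim, deleting $r$ from a word of length $l$ moves that word by $O(l\eta)$ in the pseudometric $D$.

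By the van Kampen lemma, $ww'^{-1}$ is freely equal to a product $y$ of at most $M$ conjugates of relators, of total length $O(M^2)$. The word $yw'$ reduces to $w'$ by $O(M^2)$ deletions. Also, $yw'$ and $w$ reach the same freely reduced word by $O(M^2)$ deletions. This proves the second claim.
\end{proof}

Fix $L\ge1$. We call a quantity \emph{negligible} if it is at most $2^{O(L)}\eta$ in absolute value. All the words below have length $2^{O(L)}$. Two of them that differ by area $2^{O(L)}$ are at negligible distance. Applying the first claim of Lemma~\ref{lem-distance} to $u,z$ and to their inverses, we also see that $D$ is invariant under left and right multiplication, up to a negligible error.

Write $J_p=\psi_p(J)$.

\subsection{Growth of Displacement}

The triangle inequality shows that $\sum_{v\in B}\ell(J_{vp})\ge\ell(J_p)$, up to a negligible error. The next lemma shows that this cannot be tight for all nine bases. Its proof uses the equality case of Enflo's inequality for the cube~\cite{Enf69}.

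\begin{lemma}\label{lem-gain}
For every $p\in V^j$ with $j<L$,
\[
\frac19\sum_B\sum_{v\in B}\ell(J_{vp})\ \ge\ \frac{73}{72}\,\ell(J_p)-2^{O(L)}\eta .
\]
\end{lemma}

\begin{proof}
For a basis $B$ and a proper subset $I\subset B$, let $w_I=\prod_{v\in I}J_{vp}$. Let $w_B=tJ_pt^{-1}$. The words $w_\emptyset$, $w_{\{v\}}$ and $w_B$ do not depend on the basis. By Lemma~\ref{lem-copies} and $J^2=1$, the words $w_Iw_{I'}$ and $w_{I\triangle I'}$ differ by area $2^{O(L)}$. So, up to negligible errors, for all $I\subseteq B$ and $v\in B$,
\begin{equation}\label{eq-cube}
D(w_I,w_{I\triangle\{v\}})=\ell(J_{vp}),\qquad D(w_I,w_{B\setminus I})=\ell(J_p).
\end{equation}

We decompose $D$ into cuts. For $\omega,\omega'\in\Omega$ and $r>0$, define $f(w)=1$ if $\mu(\omega)(NQ_w)(\omega,\omega')>r$, and $f(w)=-1$ otherwise. Give the triples $(\omega,\omega',r)$ one half of the product of counting measure and Lebesgue measure. Then $D(w,w')$ is the measure of the set of cuts with $f(w)\ne f(w')$.

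For a cut $f$ and a basis $B$, let $\hat f$ be the Fourier transform of $I\mapsto f(w_I)$. With $I\subseteq B$ uniform, put
\begin{align*}
\mathrm{gap}_B(f)&=\sum_{v\in B}\Pr_I\big[f(w_I)\ne f(w_{I\triangle\{v\}})\big]-\Pr_I\big[f(w_I)\ne f(w_{B\setminus I})\big]\\
&=\sum_{I'\subseteq B}\big(|I'|-(|I'|\bmod2)\big)\,\hat f(I')^2 .
\end{align*}
The first expression is a multiple of $1/8$. The second is non-negative, and vanishes only if the function has degree at most one. A $\pm1$-valued function of degree at most one depends on at most one coordinate.

Suppose that $f(\varepsilon)\ne f(tJ_pt^{-1})$ and that all nine gaps vanish. Then on each cube the function depends on exactly one coordinate. So the set $\{v\in V: f(J_{vp})\ne f(\varepsilon)\}$ meets every basis exactly once, which is impossible. Therefore every cut satisfies
\[
\sum_B\mathrm{gap}_B(f)\ \ge\ \tfrac18\cdot\mathbf 1\big[f(\varepsilon)\ne f(tJ_pt^{-1})\big].
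\]
Integrate this and use~\eqref{eq-cube}. Up to a negligible error, we get $\sum_B\sum_{v\in B}\ell(J_{vp})-9\ell(J_p)\ge\ell(J_p)/8$.
\end{proof}

\subsection{Relating Displacement to Size}

The next lemma uses the direct sum argument of Bar-Yossef \emph{et al.}~\cite{BJKS04}. We need the information cost of AND to be at least linear in the advantage, as in the work of Braverman and Moitra~\cite{BM13} and G\"o\"os and Watson~\cite{GW16}. We include a proof of the form that we use.

\begin{lemma}\label{lem-disj}
If the elements of $P\subseteq V^L$ are pairwise separated, then $\sum_{p\in P}\ell(J_p)\le80\sigma+2^{O(L)}\eta$.
\end{lemma}

\begin{proof}
Choose $g,h\in A$ with $[g,h]=J$. Alice has $x\in\{0,1\}^P$ and forms the word $\alpha=\prod_p\psi_p(g)^{x_p}$. Bob has $y\in\{0,1\}^P$ and forms $\beta=\prod_p\psi_p(h)^{y_p}$. Alice announces $\omega\sim\mu$. The players then take turns applying the kernels $NQ_\alpha$, $Q_\beta$, $Q_{\alpha^{-1}}$, $Q_{\beta^{-1}}$ with private randomness, and announce each result. The transcript $\Pi$ has entropy at most $5\sigma$. Its first and last entries have the joint law of $NQ_{[\alpha,\beta]}$.

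Suppose that $x$ and $y$ are disjoint outside coordinate $p$. By Lemma~\ref{lem-copies}, the word $[\alpha,\beta]$ is at negligible distance from $J_p$ if $x_p=y_p=1$, and from $\varepsilon$ otherwise.

Independently for each coordinate $p$, choose a uniformly random player $O_p$. Give that player a uniform bit in this coordinate, and give the other player $0$. Call the resulting inputs $X,Y$, and put $I_p=\rI(X_pY_p:\Pi\mid O)$. The coordinates are independent given $O$, so $\sum_pI_p\le5\sigma$.

Fix $p$. Let $\Pi_{ij}$ be the joint law of $\Pi$ and $(O_{p'})_{p'\ne p}$ when $(x_p,y_p)=(i,j)$ and the other coordinates are drawn as above. Given those values $O_{p'}$, the two inputs are independent. So the rectangle property gives $\Pi_{ij}(\tau)=a_i(\tau)b_j(\tau)$ with non-negative factors.

Let $\chi(\Pi',\Pi'')=\sum_\tau(\Pi'(\tau)-\Pi''(\tau))^2/(\Pi'(\tau)+\Pi''(\tau))$, with $0/0=0$. If a uniform bit selects one of these two laws, the mutual information between the bit and the sample is at least $\chi/4$. This follows from the Pinsker inequality applied to the posterior of the bit. Hence
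\[
\chi(\Pi_{00},\Pi_{10})+\chi(\Pi_{00},\Pi_{01})\le8I_p .
\]

We claim that for each $\tau$,
\begin{equation}\label{eq-and}
-(a_1-a_0)(b_1-b_0)\ \le\ 2\left(\frac{b_0(a_1-a_0)^2}{a_0+a_1}+\frac{a_0(b_1-b_0)^2}{b_0+b_1}\right).
\end{equation}
By symmetry, we only need to consider $a_1<a_0$ and $b_1>b_0$. If $b_1\ge3b_0$, the second fraction is at least $a_0(b_1-b_0)/2$, which suffices. Otherwise the product of the two fractions is at least $(a_1-a_0)^2(b_1-b_0)^2/8$, and the inequality of arithmetic and geometric means gives~\eqref{eq-and}.

The signed measure $\Pi_{11}-\Pi_{10}-\Pi_{01}+\Pi_{00}$ has entries $(a_1-a_0)(b_1-b_0)$ and total mass zero. So half of its $\ell_1$ norm equals its negative mass, which is at most $16I_p$ by~\eqref{eq-and}. Now keep only the first and last entries of the transcript. Up to a negligible error, the signed measure becomes the difference between the joint laws of $NQ_{J_p}$ and $N$. Hence $\ell(J_p)\le16I_p+2^{O(L)}\eta$. Summing over $p$ proves the lemma.
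\end{proof}

\subsection{The Space Bound}

\begin{proof}[Proof of Theorem~\ref{th-group}, second part]
Let $P_0$ consist of the empty sequence. Given $P_j$, sum Lemma~\ref{lem-gain} over $p\in P_j$. Choose a basis $B$ for which $\sum_{p\in P_j}\sum_{v\in B}\ell(J_{vp})$ is largest, and put $P_{j+1}=B\times P_j$. The elements of $P_L$ are pairwise separated. With Lemma~\ref{lem-disj}, we obtain a constant $C_1>1$ such that for all $L\ge1$,
\[
(73/72)^L\,\ell(J)\ \le\ 80\sigma+C_1^L\eta .
\]
Take $L=\lfloor\log_{C_1}(1/\eta)\rfloor$. If $\ell(J)\ge1/32$, then $80\sigma+1\ge(73/72)^L/32$. So $\sigma\ge\eta^{-c_1}$ for any fixed $c_1<\log_{C_1}(73/72)$ and all sufficiently small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}, second part]
Let $\sigma=CT(s+\ln n)$, as in Theorem~\ref{th-reduction}. If $\sigma\le n^{1/18}$, that theorem gives a $Cn^{-1/24}$-model of size at most $\sigma$. For large $n$, the displacement of $J$ in this model is at least $1/32$, so $\sigma\ge(n^{1/24}/C)^{c_1}$. In either case $T(s+\ln n)\ge n^{\Omega(1)}$. As $s\ge1$, we conclude that $Ts\ge n^{c_0}$ for a constant $c_0>0$ and all large $n$.
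\end{proof}

\section{The Quantum Streaming Algorithm}\label{sec-alg}

In this section we prove the first part of Theorem~\ref{th-main}. We may assume that $n$ is large and divisible by $3$. The algorithm runs the following procedures in parallel, and rejects if any check fails.

\subsection{Checking the Shape}

Ignore the labels. With a counter, check that the bracket depth is positive on every nonempty proper prefix and is zero at the end. Check also that a closing bracket is never followed immediately by an opening bracket. A word that passes these checks is a tree of nodes $\langle\, E_0\bullet E_1\bullet\cdots\bullet E_k\,\rangle$ with $k\ge0$, where each $E_i$ is empty or a single node. It remains to check that $k=1$ at every node.

The matrices $x=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $y=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group, and the elements $y_h=x^hyx^{-h}$ freely generate a subgroup. At a node of depth $h$, map the opening bracket to the identity, each operator to $y_h$, and the closing bracket to $y_h^{-1}$. The subword of this node has product $z_0y_hz_1\cdots y_hz_ky_h^{-1}$, where the $z_i$ involve only generators of greater depth. This product is trivial if and only if $k=1$ and $z_0=z_1=1$. By induction, the input is well-shaped if and only if the whole product is trivial.

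The entries of the product have $O(n\log n)$ bits. We compute it modulo a random prime with $O(\log n)$ bits, a standard streaming variant of the method of Lipton and Zalcstein~\cite{LZ77}. This takes $O(\log n)$ space and has error at most $1/100$. From now on, suppose that the input is well-shaped.

\subsection{Naming the Nodes}

Associate with a node of depth $h$ the polynomial $X^h+\sum_jX^j$ over $\mathbb F_2$. The sum is over those $j<h$ for which the node lies to the right of the operator of its ancestor of depth $j$. Distinct nodes have distinct polynomials, of degree less than $n$.

Let $\mathbb F$ be a field of size $2^l\ge100n^3$, with $l=O(\log n)$, and choose $\xi\in\mathbb F$ uniformly. The \emph{name} of a node is the value of its polynomial at $\xi$. All names are distinct with probability at least $99/100$.

The algorithm can compute the name of a node at each of its three letters. It keeps the depth and the current value of $\sum_j\xi^j$. For a node of depth $h$, it adds $\xi^h$ just after processing the operator, and subtracts $\xi^h$ just before processing the closing bracket.

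\subsection{Checking the Labels}

Take the operators $U_a$ of Theorem~\ref{th-group}, with $L=O(\log n)$ large enough that $\|U_aU_bU_c^{-1}-\bI\|_2\le n^{-2}$ for every legal triple. For every illegal triple this norm is at least $\delta_0$.

We isolate one illegal node in the manner of Valiant and Vazirani~\cite{VV86}. A \emph{trial at scale $j\in[l]$} chooses $r,r'\in\mathbb F$ uniformly. A node with name $z$ is \emph{active} if the first $j$ bits of $rz+r'$ are zero. Let $W$ be the product, from left to right in stream order, of $U_a$, $U_b$, $U_c^{-1}$ over the letters $\lb a$, $\mb b$, $\rb c$ of active nodes.

The trial performs the trace test of Knill and Laflamme~\cite{KL98}. It prepares a control qubit in the state $|+\rangle$, and $2L$ qubits in the maximally mixed state. On each active letter it applies the inverse of the corresponding factor, conditioned on the control qubit. In total this applies a controlled $W^{-1}$. At the end it measures the control qubit in the Hadamard basis, and fails on outcome $|-\rangle$. The failure probability is
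\[
\tfrac12(1-\mathrm{Re}\tr W)=\tfrac14\|W-\bI\|_2^2 .
\]

\begin{lemma}\label{lem-trial}
If no active node is illegal, then $\|W-\bI\|_2\le1/n$. If exactly one is illegal, then $\|W-\bI\|_2\ge\delta_0-1/n$.
\end{lemma}

\begin{proof}
Let the two subexpressions of a node have products $W_1$ and $W_2$. The product for the node is $U_aW_1U_bW_2U_c^{-1}$ if it is active, and $W_1W_2$ otherwise. By induction and unitary invariance, a subtree with $k$ nodes and no active illegal node has product within $kn^{-2}$ of $\bI$.

Suppose that a subtree with $k$ nodes has one active illegal node, with labels $(a',b',c')$. We claim that its product is within $kn^{-2}$ of a unitary conjugate of $U_{a'}U_{b'}U_{c'}^{-1}$. This holds at the illegal node by the first paragraph. It passes to each active legal ancestor by the identities
\[
U_aXU_bU_c^{-1}=(U_aXU_a^{-1})(U_aU_bU_c^{-1}),\qquad
U_aU_bXU_c^{-1}=(U_aU_bU_c^{-1})(U_cXU_c^{-1}),
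\]
and to each inactive ancestor directly. Conjugation preserves the distance from $\bI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}, first part]
Run a sufficiently large constant number of independent trials at every scale. On a word of the language, each of these $O(\log n)$ trials fails with probability at most $n^{-2}$.

Suppose that the input is well-shaped, has $k\ge1$ illegal nodes, and has distinct names. At scale $j$, the nodes are active pairwise independently, each with probability $2^{-j}$. Some scale has $1/4<k2^{-j}\le1/2$. At that scale, exactly one illegal node is active with probability at least $k2^{-j}(1-k2^{-j})\ge3/16$. By Lemma~\ref{lem-trial}, each trial at this scale fails with probability $\Omega(\delta_0^2)$. So some trial fails with probability at least $9/10$. Including the errors from the shape check and the names, the total error is below $1/3$.

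Each trial uses $O(\log n)$ bits and qubits, and polylogarithmically many gates per symbol. The total space is $O(\log^2n)$.
\end{proof}

\end{document}
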